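# Common Signals in Social Quilts: A Short Proof of the Li–Tan Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Tan study agents who see only their local network and try to extract the new information from their neighbors' reports. Their main theorem says that in a social quilt, a connected network in which every circle is a clique, each agent always holds the Bayesian posterior given the signals that have had time to reach her. This paper proves the theorem from one elementary graph lemma and one induction. The key is that in a quilt every estimate, of any order, is the posterior given the signals that have reached all the agents it involves. The assumptions are those of Li and Tan: finitely many states, a uniform prior, and conditionally independent signals, which may rule out states. If the agents' signals jointly distinguish the states, the expected error in a quilt falls exponentially in the number of signal periods.

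JEL: D03, D83, D85

Keywords: Bayesian learning, local networks, social quilts, block graphs, common information.

## 1 Introduction

A person who hears the same opinion from two friends has to decide whether she has received two pieces of evidence or one. If the friends talk to each other, she can try to work out what each has learned from the other. This leads her to estimate one friend's estimate of the other's estimate, and so on. Li and Tan (2016) turn this reasoning into a learning procedure. Their main theorem (their Proposition 4) shows that it works perfectly in a social quilt: every signal is counted by every agent exactly once, at the earliest possible date. The journal version of their paper is Li and Tan (2020).

The difficulty lies in the hierarchy of estimates, since each order is updated from the next. Li and Tan (2016) handle it in stages. They characterize quilts by a local condition and the absence of certain circles (Lemma 1). They prove that various higher-order estimates agree (Proposition 1 and Corollary 1), and deduce a recursion for the inferred signals (Corollary 2). They prove that learning can be decomposed signal by signal (Proposition 2). Finally, they establish two properties of shortest paths and follow one signal through the network by a further induction.

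This paper solves the hierarchy explicitly instead. In a quilt, agent $i$'s estimate of $j$'s estimate of $k$'s estimate is the posterior given the signals that have reached all of $i$, $j$ and $k$, and the same is true at every order. Substituting this formula into the updating rule leaves a single thing to check. When a signal is about to become known to all members of a clique, exactly one of the reports that they all observe must contain it. This takes a few lines from the definition of a quilt.

None of the intermediate results listed above is used, and no limit on the order of estimates is needed. The first part of the theorem is the first-order case of the formula. The second part, that agents learn the true state, follows from one expectation bound, which also gives a rate and almost sure convergence. For completeness, I add a separate short proof that in any other connected network, a single suitably placed signal that is not of the partitional kind is miscounted.

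The closest work is that of Li and Tan, to whom the model, the theorem and the necessity of quilts are due. My comparisons and references to numbered results use their 2016 text. To my knowledge, the journal version follows the same general route. Li and Tan (2021) study learning in quilts by agents with a finite depth of reasoning.

The argument is also related to decentralized data fusion. In the channel filter of Grime and Durrant-Whyte (1994), two adjacent sensors in a tree keep track of their common information and remove it when they combine estimates. The formula below carries this idea from the links of a tree to estimates of every order in a quilt. Quilts are known in graph theory as block graphs (Harary 1963). The graph lemma combines two of their familiar properties, uniqueness of shortest paths and the triangle condition (for background, see Bandelt and Chepoi 2008). The expectation bound is the classical Bhattacharyya argument (see Kailath 1967). All of these ingredients are proved here in the form needed.

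Section 2 states the procedure and Section 3 solves it in quilts. Section 4 gives the theorem and the converse. Section 5 discusses an extension and concludes. Proofs are collected in the Appendix.

## 2 The learning procedure

### 2.1 Model setup

A finite set $g$ of agents forms a connected, undirected network. Let $\mathrm N_i$ be the set of $i$'s neighbors and $g_i=\mathrm N_i\cup\{i\}$. Let $d(i,j)$ be the distance between $i$ and $j$, and let $D$ be the diameter. A *clique* is a nonempty set of pairwise linked agents. A *circle* is a closed path through three or more distinct agents.

**Definition 1.** *The network is a social quilt if any two distinct agents on a common circle are linked.*

The state is drawn uniformly from a set $S$ of $N\ge2$ states, and $s^*$ denotes the true state. In each period $\tau=0,\dots,T-1$, agent $v$ observes a signal from a finite set. It takes the value $x$ with probability $\phi^v(x\mid s)$ in state $s$, and these probabilities may be zero. Signals are independent across agents and periods given the state. From period $T$ on they are uninformative.

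Label each signal by its recipient and date, $(v,\tau)$. Let $\ell_{v,\tau}(s)$ be the likelihood of its realized value, with $\ell_{v,\tau}\equiv1$ for $\tau\ge T$. For a finite set $K$ of labels, write

$$\Lambda(K)=\prod_{(v,\tau)\in K}\ell_{v,\tau},\qquad \Lambda(\emptyset)\equiv 1.$$

Products and ratios of functions on $S$ are taken state by state, and $\propto$ means equality up to a positive constant. The Bayesian posterior given the signals in $K$ is proportional to $\Lambda(K)$. Realized signals have positive likelihood in the true state, so $\Lambda(K)(s^*)>0$.

Estimates are indexed by chains. A *chain* $\sigma$ is a finite sequence of agents whose members form a clique and whose consecutive entries differ. Agents may otherwise be repeated. The agents whose reports are observed by all members of $\sigma$ form the set

$$g_\sigma=\bigcap_{i\in\sigma}g_i,$$

which includes the members themselves. If $\sigma$ ends in $j$ and $h\in g_\sigma\setminus\{j\}$, then appending $h$ gives another chain, $\sigma h$.

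Each chain has an estimate $\mathbf p^\sigma_t$, a distribution on $S$. Thus $\mathbf p^i_t$ is the report of agent $i$ in period $t$, $\mathbf p^{ij}_t$ is her estimate of $j$'s estimate, and so on. All estimates are uniform at $t=0$. They are updated in three steps.

**Step 1: Inferred signals.** Each report is compared with what was expected of it: $\alpha^{\sigma h}_t\propto\mathbf p^h_t/\mathbf p^{\sigma h}_t$, with the convention $0/0=0$.

**Step 2: Own estimates.** Agent $i$ sets $\mathbf p^i_{t+1}\propto\ell_{i,t}\,\mathbf p^i_t\prod_{h\in\mathrm N_i}\alpha^{ih}_t$.

**Step 3: Higher-order estimates.** For a longer chain $\sigma$ ending in $j$, the update is $\mathbf p^\sigma_{t+1}\propto\mathbf p^j_t\prod_{h\in g_\sigma\setminus\{j\}}\alpha^{\sigma h}_t$.

These are equations (2)–(6) of Li and Tan (2016) and their higher-order counterparts. To combine them, let $O^\sigma_t=\{(j,t)\}$ if $\sigma$ is the one-agent chain $(j)$, and $O^\sigma_t=\emptyset$ otherwise. Then for every chain $\sigma$ ending in $j$,

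$$\mathbf p^\sigma_{t+1}\ \propto\ \Lambda(O^\sigma_t)\,\mathbf p^j_t\prod_{h\in g_\sigma\setminus\{j\}}\frac{\mathbf p^h_t}{\mathbf p^{\sigma h}_t}.\tag{1}$$

### 2.2 The benchmark and an example

A signal enters its recipient's report one period after it is observed, and can then travel one link per period. The signals that can have reached agent $i$ by period $t$, and those *common* to a chain $\sigma$, are therefore

$$K^i_t=\{(v,\tau):\tau+d(v,i)<t\},\qquad K^\sigma_t=\bigcap_{i\in\sigma}K^i_t.$$

These sets depend only on the network. Following Li and Tan, call learning *strongly Bayesian* if $\mathbf p^i_t\propto\Lambda(K^i_t)$ for all $i$ and $t$.

**Example 1.** *Agents 1, 2 and 3 form a triangle, and agent 4 is linked only to agent 3. Let $T=1$, and denote each period-0 signal by its recipient.*

At $t=2$, the reports of agents 1 and 2 contain the signals $\{1,2,3\}$, while agent 3's report contains all four. Agent 1's estimates of both her neighbors rest on the common signals $\{1,2,3\}$. She therefore extracts signal 4 from agent 3 and nothing from agent 2. At $t=3$, signal 4 also appears in agent 2's report. By then it is common to agents 1 and 2 and is part of $\mathbf p^{12}_3$, so it cancels in (1). $\diamond$

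## 3 Main properties

The proof of the theorem uses Definition 1 only through the following fact.

**Lemma 1.** *In a social quilt, let $v$ be an agent and $\sigma$ a chain, and suppose that $m=\max_{i\in\sigma}d(v,i)\ge1$. Then exactly one $h\in g_\sigma$ satisfies $d(v,h)<m$.*

In words, news from $v$ becomes common to a clique through exactly one commonly observed report. Two different points of entry would close a circle containing two agents who are too far apart to be linked.

**Proposition 1.** *In a social quilt, the procedure is well defined, and for every chain $\sigma$ and every period $t$,*

$$\mathbf p^\sigma_t\propto\Lambda(K^\sigma_t).\tag{2}$$

To see why, suppose that (2) holds in period $t$. The ratio $\mathbf p^h_t/\mathbf p^{\sigma h}_t$ then consists of the signals that $h$ holds and that are not yet common to $\sigma$. The rule adds these to the signals that are already common. By Lemma 1, no signal is added twice and none is missed.

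## 4 Bayesian learning outcomes

### 4.1 Learning in social quilts is strongly Bayesian

The next result contains Proposition 4 of Li and Tan (2016).

**Theorem 1.** *Suppose that the network is a social quilt.*

*(1) Learning is strongly Bayesian. In every period $t\ge T+D$, every agent's estimate is the Bayesian posterior given all signals.*

*(2) Suppose also that for any two distinct states $s,s'$, some agent $v$ has $\phi^v(\cdot\mid s)\ne\phi^v(\cdot\mid s')$. Then there is $\rho\in[0,1)$, independent of $T$, such that for all $i$ and all $t\ge T>D$,*

$$\mathrm E\big[\,1-\mathbf p^i_t(s^*)\ \big|\ s^*\big]\le(N-1)\,\rho^{\,T-D}.$$

*Moreover, $\mathbf p^i_T(s^*)\to1$ almost surely as $T\to\infty$, for every $i$.*

In the last statement, the different horizons are obtained by truncating one infinite sequence of signals. The hypothesis of part (2) does not require any one agent to distinguish all the states.

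### 4.2 When strongly Bayesian learning fails

Li and Tan also show that mistakes can occur in every network that is not a quilt. The following version says where to place a signal and how soon a mistake appears. It is not used in the proof of Theorem 1.

**Proposition 2.** *Suppose that two distinct, unlinked agents $v$ and $w$ lie on a common circle. Suppose that $\ell_{v,0}$ takes two different positive values, and that all other realized signals have constant likelihoods. Then $\mathbf p^i_t\not\propto\Lambda(K^i_t)$ for some agent $i$ and some $t\le D+2$.*

The condition on $\ell_{v,0}$ excludes signals that only rule out states, for which double counting is harmless. For the remaining signals, correct counting forces each agent to receive the news from just one neighbor. It also forces linked agents who receive the news simultaneously to receive it from the same neighbor. The two requirements cannot both hold all the way around the circle.

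## 5 Extensions and discussions

### 5.1 Normal signals

In the normal-linear model of Li and Tan (2016, Section 5.1), represent each signal or estimate by the pair (precision, precision times mean). In these coordinates their procedure is rule (1), with sums and differences in place of products and ratios, starting from $(0,0)$. Let $\Lambda(K)$ be the sum of the pairs of the signals in $K$. The induction proving Proposition 1 then applies with equality in place of proportionality. Hence Proposition 1 and Theorem 1(1) also hold for quilts in that model.

### 5.2 Concluding remarks

Within quilts, the preparatory results of the original proof can be read off from (2). Estimates involving the same agents agree because an intersection ignores order and repetition. Signals can be decomposed because $\Lambda$ is a product. Li and Tan prove these two properties for arbitrary networks and use them to study long-run mistakes outside quilts. Formula (2) does not replace that part of their analysis.

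## References

Bandelt, Hans-Jürgen, and Victor Chepoi. 2008. "Metric Graph Theory and Geometry: A Survey." *Contemporary Mathematics*, 453: 49–86.

Grime, S., and H. F. Durrant-Whyte. 1994. "Data Fusion in Decentralized Sensor Networks." *Control Engineering Practice*, 2(5): 849–863.

Harary, Frank. 1963. "A Characterization of Block-Graphs." *Canadian Mathematical Bulletin*, 6(1): 1–6.

Kailath, Thomas. 1967. "The Divergence and Bhattacharyya Distance Measures in Signal Selection." *IEEE Transactions on Communication Technology*, 15(1): 52–60.

Li, Wei, and Xu Tan. 2016. "Learning in Local Networks." Working paper, version of April 17.

Li, Wei, and Xu Tan. 2020. "Locally Bayesian Learning in Networks." *Theoretical Economics*, 15(1): 239–278.

Li, Wei, and Xu Tan. 2021. "Cognitively-Constrained Learning from Neighbors." *Games and Economic Behavior*, 129: 32–54.

## Appendix: Proofs

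**Proof of Lemma 1:** Call an agent's distance from $v$ her *level*. The levels of linked agents differ by at most one. Choose $i\in\sigma$ on level $m$ and a neighbor $a$ of $i$ on level $m-1$.

*Claim: for every $k\in g_i$ on level $m$, agent $a$ is the unique neighbor of $k$ on level $m-1$.*

Agent $k$ has at least one neighbor on that level. Suppose that $b\ne a$ is one. Follow shortest paths from $a$ and $b$ toward $v$, one level at a time, until they first meet, at an agent $u$ of level at most $m-2$. Together with the path $a,i,k,b$ (or $a,i,b$ if $k=i$), they form a circle. This circle contains $i$ and $u$, who are at least two levels apart and so are not linked. This contradicts Definition 1 and proves the claim.

Taking $k=i$ shows that $a$ is the only agent of $g_i$ below level $m$. Since $g_\sigma\subseteq g_i$, it remains to check that $a\in g_\sigma$. Every member of $\sigma$ other than $a$ lies in $g_i$, hence on level $m$, and is therefore linked to $a$ by the claim. ∎

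**Proof of Proposition 1:** First, for every chain $\sigma$ and period $t$, there is a disjoint union

$$K^\sigma_{t+1}=K^\sigma_t\ \sqcup\ O^\sigma_t\ \sqcup\bigsqcup_{h\in g_\sigma}\big(K^h_t\setminus K^\sigma_t\big).\tag{3}$$

Each set on the right lies in $K^\sigma_{t+1}$, because $d(v,i)\le d(v,h)+1$ for $i\in\sigma$ and $h\in g_\sigma$. The set $K^\sigma_t$ is disjoint from the others by definition. Now take $(v,\tau)\in K^\sigma_{t+1}\setminus K^\sigma_t$, so that $m=\max_{i\in\sigma}d(v,i)$ equals $t-\tau$.

- If $m=0$, then $\sigma=(v)$ and $\tau=t$. The signal lies in $O^\sigma_t$ and in no $K^h_t$.
- If $m\ge1$, the signal is not in $O^\sigma_t$. It lies in $K^h_t$ if and only if $d(v,h)<m$, which by Lemma 1 holds for exactly one $h\in g_\sigma$.

This proves (3).

Next, prove (2) by induction on $t$, for all chains at once. At $t=0$, estimates are uniform and $K^\sigma_0=\emptyset$. Suppose that (2) holds in period $t$, and let $\sigma$ end in $j$. Up to a positive constant, the right side of (1) is

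$$\Lambda(O^\sigma_t)\,\Lambda(K^j_t)\prod_{h\in g_\sigma\setminus\{j\}}\frac{\Lambda(K^h_t)}{\Lambda(K^h_t\cap K^\sigma_t)}
=\Lambda(O^\sigma_t)\,\Lambda(K^\sigma_t)\prod_{h\in g_\sigma}\Lambda(K^h_t\setminus K^\sigma_t)
=\Lambda(K^\sigma_{t+1}).$$

The ratios are defined, since a denominator vanishes only if its numerator does. At a state where $\Lambda(K^\sigma_t)>0$, all denominators are positive, and the first equality follows from cancellation and $K^\sigma_t\subseteq K^j_t$. At a state where $\Lambda(K^\sigma_t)=0$, also $\Lambda(K^j_t)=0$, so both sides vanish. The second equality is (3). The result is positive at $s^*$ and can be normalized, which gives (2) in period $t+1$. ∎

**Proof of Theorem 1:** (1) Apply Proposition 1 to $\sigma=(i)$. For $t\ge T+D$, the set $K^i_t$ contains every $(v,\tau)$ with $\tau<T$, and later signals have likelihood 1.

(2) For $s\ne s^*$, let

$$b_v(s)=\sum_x\sqrt{\phi^v(x\mid s)\,\phi^v(x\mid s^*)}=1-\frac12\sum_x\Big(\sqrt{\phi^v(x\mid s)}-\sqrt{\phi^v(x\mid s^*)}\Big)^2.$$

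Then $0\le b_v(s)\le1$, and by hypothesis $\rho=\max_{s\ne s^*}\prod_{v\in g}b_v(s)<1$. Since probabilities are at most one, part (1) gives

$$\mathbf p^i_t(s)\le\sqrt{\frac{\mathbf p^i_t(s)}{\mathbf p^i_t(s^*)}}=\prod_{(v,\tau)\in K^i_t}\sqrt{\frac{\ell_{v,\tau}(s)}{\ell_{v,\tau}(s^*)}}.$$

Given $s^*$, the factors are independent, with mean $b_v(s)$ if $\tau<T$ and mean 1 otherwise. For $t\ge T$, the set $K^i_t$ contains every $(v,\tau)$ with $\tau<T-D$. Hence $\mathrm E[\mathbf p^i_t(s)\mid s^*]\le\rho^{T-D}$. Summing over $s\ne s^*$ gives the stated bound.

It follows that $\sum_{T>D}\big(1-\mathbf p^i_T(s^*)\big)$ has finite expectation. The sum is therefore finite almost surely, and its terms tend to zero. ∎

**Proof of Proposition 2:** Rule (1) is well defined in any network. Indeed, by induction, $\mathbf p^\sigma_{t+1}$ vanishes exactly where $\Lambda(O^\sigma_t)$ or some $\mathbf p^h_t$ with $h\in g_\sigma$ vanishes. Since $g_{\sigma h}\subseteq g_h$, the next period's denominators vanish only with their numerators. No estimate vanishes at a state where all likelihoods are positive.

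Choose states $s,s'$ at which $\ell_{v,0}$ takes different positive values, and set

$$c^\sigma_t=\log\frac{\mathbf p^\sigma_t(s)}{\mathbf p^\sigma_t(s')}\Big/\log\frac{\ell_{v,0}(s)}{\ell_{v,0}(s')}.$$

Then $c^v_1=1$, and $c^\sigma_1=0$ for every other chain. For $t\ge1$ and $\sigma$ ending in $j$, rule (1) gives

$$c^\sigma_{t+1}=c^j_t+\sum_{h\in g_\sigma\setminus\{j\}}\big(c^h_t-c^{\sigma h}_t\big).\tag{4}$$

Measure levels from $v$. For $t\ge1$, we have $c^\sigma_t=0$ whenever $\sigma$ has a member of level at least $t$. This holds at $t=1$. If $\sigma$ has a member of level at least $t+1$, then every $h\in g_\sigma$ has level at least $t$, so by induction every term on the right of (4) vanishes.

Suppose now that the proposition fails. Then for all $t\le D+2$, the count $c^i_t$ is 1 if $d(v,i)<t$ and 0 otherwise. If the highest level in $\sigma$ is $m\ge1$, equation (4) at $t=m$ becomes

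$$c^\sigma_{m+1}=\#\{h\in g_\sigma:d(v,h)<m\}.\tag{5}$$

Taking $\sigma=(i)$ shows that each $i\ne v$ has exactly one neighbor on a lower level. Call this neighbor her parent, $\pi(i)$.

Let $i$ be on level $m\ge1$, and consider $c^h_{m+1}-c^{ih}_{m+1}$ for $h\in\mathrm N_i$. If $h$ is on level $m+1$, both terms are 0. If $h=\pi(i)$, both are 1, by (5). If $h$ is on level $m$, then by (5) the difference is 0 when $\pi(h)=\pi(i)$ and 1 otherwise. By (4), these differences sum to $c^i_{m+2}-c^i_{m+1}=0$. Hence linked agents on the same level have the same parent.

For $i\ne v$, let $f(i)$ be the agent on level 1 reached from $i$ by repeatedly taking parents, with $f(i)=i$ on level 1. By the preceding two paragraphs, $f(i)=f(h)$ whenever $i$ and $h$ are linked and $i$ has level at least 2.

Agent $w$ has level at least 2. Walk from $w$ toward $v$ along each of the two arcs of the circle, and let $a$ and $b$ be the first agents met on level 1. They are distinct, since they lie in the interiors of different arcs. But $a=f(a)=f(w)=f(b)=b$, a contradiction. ∎
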